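\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\NC}{\texttt{NashConv}}
\newcommand{\NR}{\texttt{NashRegret}}
\newcommand{\Gap}{\texttt{Gap}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\clip}{\mathrm{clip}}

\title{FN-OML: Learning Nash Equilibria beyond the Mean-Field Gap\\
in Strongly Monotone Games with a Common Initial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

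\begin{document}
\maketitle

\begin{abstract}
Mean-field reinforcement learning solves an $N$-player game only up to an approximation gap, so its Nash regret bounds grow linearly in the number $M$ of episodes. This paper studies how much of that gap is necessary. We consider finite-horizon games with strongly Lasry--Lions monotone rewards, unknown population-independent transitions, local policies and i.i.d.\ initial states. We propose \texttt{FN-OML} (Finite-$N$ Occupation-Measure Learning), which works with the equilibrium conditions of the $N$-player game itself. If the rewards have Lipschitz derivatives and $N$ exceeds an explicit polynomial threshold, its Nash regret is $\tilde O(\sqrt M)$ with high probability, with no gap at all. If the rewards are only Lipschitz, the regret is $\tilde O(\sqrt M+M/N^2)$, compared with the bound $\tilde O(M^{3/4}+M/\sqrt N)$ of Hu and Zhang. The hidden factors are polynomial in the model parameters and independent of $N$. The exponent of $N$ is optimal: no learner with polynomial factors can improve it, whatever its running time. We also show that the gap cannot be removed under monotonicity alone. Finally, with two distinct deterministic initial states, a gap of order $N^{-1-\xi}$ is PPAD-hard to attain for every $\xi>0$, even for affine strongly monotone rewards.
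\end{abstract}

{\small\noindent\textbf{Key words.} symmetric $N$-player games, mean-field games, Nash regret, occupation measure, operator splitting, lower bounds}

\section{Introduction}
Traffic networks, markets and communication systems involve many agents who affect one another mainly through aggregate behavior. Their Nash equilibria are natural objects to compute or learn, but finding an equilibrium of a general game is PPAD-hard \cite{dgp}.

Mean-field games (MFGs) \cite{hmc,ll} address this difficulty by passing to a continuum of agents. An equilibrium of the limit is an approximate equilibrium of the $N$-player game \cite{sbr}, typically with error $O(1/\sqrt N)$. In a given system, however, $N$ is fixed. The error therefore persists however much data is collected.

\paragraph{MARL and mean-field RL.}
In multi-agent reinforcement learning (MARL), polynomial guarantees for arbitrarily accurate Nash equilibria are known mainly for zero-sum games \cite{bjy} and potential games \cite{lopp}. Lasry--Lions monotonicity gives a further tractable class in the mean-field limit \cite{perrin,perolat,iaa,abs}. For finitely many players, the guarantees we know of retain a bias. Yardim, Cayci and He \cite{ych} obtain such guarantees for independent learners in static games.

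The closest work is that of Hu and Zhang \cite{hz}, who study online learning in sequential games. Their algorithm \texttt{MF-OML} has Nash regret $\tilde O(M^{3/4}+MN^{-1/2})$ under strong monotonicity, and $\tilde O(M^{11/12}+MN^{-1/6})$ under monotonicity. It goes beyond zero-sum and potential games, but neither bound is sublinear in $M$. This leaves open whether monotonicity makes the $N$-player game tractable, or only its limit.

\paragraph{This work and its contributions.}
We answer this question for strongly monotone games whose players have a common initial distribution. As in \cite{hz}, transitions do not depend on the population and players use local policies.
\begin{itemize}
\item \emph{No gap.} If the rewards have Lipschitz derivatives and $N$ is polynomially large, \texttt{FN-OML} has Nash regret $\tilde O(\sqrt M)$ (Theorem \ref{thm:regret}). The same holds for Lipschitz rewards that interact through states, provided the initial and transition probabilities exceed a polynomial multiple of $1/N$. To our knowledge, these are the first sublinear Nash regret bounds for monotone $N$-player Markov games without zero-sum or potential structure.
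\item \emph{The sharp gap for Lipschitz rewards.} For arbitrary Lipschitz rewards and all $N\ge2$, the regret is $\tilde O(\sqrt M+M/N^2)$. For large $N$, the remaining incentive to deviate is thus far below the influence $1/N$ of one player. An unconditional lower bound shows that the exponent $2$ cannot be increased while the other factors stay polynomial (Theorem \ref{thm:lower}(i)).
\item \emph{The hypotheses are needed.} Without strong monotonicity, a gap remains even for smooth rewards (Theorem \ref{thm:lower}(ii)). The model of \cite{hz} allows an arbitrary deterministic profile of initial states, which ours does not. In that generality, improving on the exponent $1$ is PPAD-hard (Theorem \ref{thm:hetero}).
\end{itemize}
Our bound for Lipschitz rewards involves no minimum visitation probability. The polynomial factors are large, and we have not optimized them.

\paragraph{Technical challenges and new ideas.}
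Symmetric equilibria solve an inclusion over occupation measures, whose operator is a multinomial average of the rewards. This operator need not be monotone, and for Lipschitz rewards it cannot be controlled by Taylor expansion. We show that, up to a small loss in the modulus, monotonicity fails only in coordinates occupied by a bounded number of players. A logarithmic barrier of weight $O(N^{-2})$ repairs exactly this defect.

Learning raises two more difficulties. A dedicated explorer, as used in \cite{hz}, can cost order $1/N$ in every episode, so we let the barrier drive exploration. The estimates in rarely visited coordinates are then very noisy, and following them would disturb the other coordinates. We filter them through a slowly widening tolerance band.

\paragraph{Further related work.}
The occupation-measure formulation and forward-backward splitting follow \cite{mfomo,hz}. Bernstein polynomials are a standard description of symmetric finite games \cite{pln}. The insensitivity of multinomial laws to one player is used in algorithms for anonymous games \cite{dp,cds}, whose running times are polynomial for a fixed number of actions. Our barrier is related to path following for complementarity problems \cite{kmy} and to inverse-gap weighting in bandits \cite{fr}. We handle unknown transitions by optimism and count doubling, as in \cite{joa}. The lower bounds use \cite{bab,pure} and the imitation device of \cite{mt}. Hardness for non-monotone MFGs is proved in \cite{ygh}.

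\paragraph{Outline.}
Section \ref{sec:setup} gives the model. Section \ref{sec:omi} develops the inclusion and its solver, and Section \ref{sec:oml} turns the solver into an online algorithm. Section \ref{sec:lower} states the lower bounds. The longer proofs are in Section \ref{sec:proofs}.

\section{$N$-player games with mean-field interactions}\label{sec:setup}

\paragraph{Problem setup.}
There are $N\ge2$ players, $S$ states, $A$ actions and times $t=0,\dots,T-1$. A policy $\pi\in\Pi$ specifies action distributions $\pi_t(\cdot|s)$ that depend on time and the player's own state. Players randomize independently and move independently according to a kernel $P_t(\cdot|s,a)$. Player $i$ receives a random reward with conditional mean $R_t(s^i_t,a^i_t,L^N_t)$, where $L_t^N$ is the empirical state-action distribution of all $N$ players. Let $V^i(\boldsymbol\pi)$ be its expected total reward under a profile $\boldsymbol\pi\in\Pi^N$.

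\begin{definition}[Nash equilibrium]
A profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if
\[
\NC(\boldsymbol\pi):=\frac1N\sum_{i=1}^N\Big(\max_{\pi'\in\Pi}V^i(\pi',\boldsymbol\pi^{-i})-V^i(\boldsymbol\pi)\Big)\le\epsilon .
\]
It is an NE if $\epsilon=0$. We write $\NC(\pi)$ when all players use $\pi$.
\end{definition}

\paragraph{Mean-field interactions.}
We treat interactions through states and through state-action pairs together. A map $\rho_t$ assigns each pair $(s,a)$ to one of $k$ \emph{cells}, where $2\le k\le SA$. Let $\rho_tL$ be the image of a distribution $L$ in the simplex $\Delta_k$. The rewards have the form
\[
-R_t(s,a,L)=c^0_t(s,a)+f_{t,\rho_t(s,a)}(\rho_tL),\qquad f_t:\Delta_k\to[-1,1]^k,\quad |c^0_t|\le1 .
\]
The realized reward is $-c^0_t(s,a)$ minus a random \emph{interaction cost} in $[-1,1]$.

\paragraph{Standing assumptions.}
\begin{assumption}\label{a:init}
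The initial states are i.i.d.\ with law $\mu_0$.
\end{assumption}
\begin{assumption}\label{a:mono}
There are $C_R,\lambda>0$ such that, for all $t$ and $y,y'\in\Delta_k$,
\[
\|f_t(y)-f_t(y')\|_\infty\le C_R\|y-y'\|_1,\qquad
\ip{f_t(y)-f_t(y')}{y-y'}\ge\lambda\|y-y'\|_2^2 .
\]
\end{assumption}
When each pair is its own cell and $c^0=0$, Assumption \ref{a:mono} is the strongly monotone setting of \cite{hz}, with rewards normalized. When the cells are the states, it is the classical separable setting. No symmetry of the interaction is required. For example, rock-paper-scissors with an added linear congestion cost is covered.

Testing the assumption on two vertices gives $\lambda\le2C_R$. We put
\[
\kappa=kC_R/\lambda\ge1,\qquad m=(10\kappa)^4,\qquad I=kT .
\]

\begin{definition}[Regular games]\label{d:reg}
The game is \emph{regular} if one of the following holds.
\begin{itemize}
\item[(a)] Each $f_t$ is differentiable along the simplex, with
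$\|(Df_t(y)-Df_t(y'))v\|_\infty\le C'\|y-y'\|_1\|v\|_1$ for all $y,y'$ and all tangent $v$, and $N\ge16kC'/\lambda$.
\item[(b)] The cells are the states, and all entries of $\mu_0$ and $P$ are at least $m/N$.
\end{itemize}
We set $\Gap=0$ for regular games, and $\Gap=20I\lambda(10\kappa)^{10}/N^2$ otherwise.
\end{definition}
Games with affine rewards are regular for every $N\ge2$. When we rely on (b), a kernel is called \emph{admissible} if its entries are at least $m/N$, and $\mathcal Y$ denotes the set of flows in $(\Delta_k)^T$ with entries at least $m/N$. In the other cases every kernel is admissible and $\mathcal Y=(\Delta_k)^T$.

\section{Solving $N$-player Nash equilibria via occupation-measure inclusion}\label{sec:omi}

\subsection{Representing symmetric NE with occupation measures}

\paragraph{Occupation measures.}
For a kernel $\hat P$, let $\mathcal K(\hat P)$ be the polytope of vectors $d\ge0$ with
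\[
\sum_ad_0(s,a)=\mu_0(s),\qquad \sum_{a'}d_{t+1}(s',a')=\sum_{s,a}d_t(s,a)\hat P_t(s'|s,a).
\]
These are exactly the state-action marginals of policies under $\hat P$. The point $d$ is generated by any $\pi\in\texttt{Normalize}(d)$, meaning any policy with $\pi_t(\cdot|s)\propto d_t(s,\cdot)$ whenever the right side is nonzero \cite[Lemma 4]{hz}.

We write $\rho d=(\rho_td_t)_t\in\R^I$ and index its coordinates by $x$. If $\hat P$ is admissible, then $\rho\mathcal K(\hat P)\subseteq\mathcal Y$. Absolute values, quotients and inequalities of vectors are coordinatewise.

\paragraph{The finite-$N$ inclusion.}
Let $e_a$ be the unit vector of cell $a$, and define
\begin{equation}\label{eq:F}
F_{t,a}(y)=\E f_{t,a}\big((e_a+K)/N\big),\qquad K\sim\Mult(N-1,y_t).
\end{equation}

\begin{lemma}\label{lem:exact}
Under Assumption \ref{a:init}, if $\pi$ has occupation measure $d\in\mathcal K(P)$, then
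\[
\NC(\pi)=\max_{d'\in\mathcal K(P)}\ip{c^0+\rho^\top F(\rho d)}{d-d'} .
\]
In particular, $\pi$ is an NE if and only if $0\in c^0+\rho^\top F(\rho d)+\mathcal N_{\mathcal K(P)}(d)$, where $\mathcal N$ denotes the normal cone.
\end{lemma}
\begin{proof}
Whatever policy a deviator uses, the cells of the other players at time $t$ are i.i.d.\ with law $\rho_td_t$ and independent of its trajectory. A deviation with occupation measure $d'$ therefore has expected cost $\ip{c^0+\rho^\top F(\rho d)}{d'}$.
\end{proof}

The next theorem describes how much monotonicity $F$ inherits from $f$. It is proved in Section \ref{sec:pmono}.

\begin{theorem}\label{thm:mono}
Suppose that Assumption \ref{a:mono} holds, and let $\eta>0$. Put
\[
D(y,y')=\sum_x\frac{(y_x-y'_x)^2}{(y_x+\eta)(y'_x+\eta)},\qquad
\tau_*=\begin{cases}0&\text{for regular games},\\ 121\lambda\kappa^2(m/N+\eta)^2&\text{otherwise}.\end{cases}
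\]
Then $\|F_t(y)-F_t(y')\|_\infty\le C_R\|y_t-y'_t\|_1$ for all flows, and for $y,y'\in\mathcal Y$,
\begin{equation}\label{eq:mono}
\ip{F(y)-F(y')}{y-y'}\ge\frac\lambda4\|y-y'\|_2^2-\tau_*D(y,y').
\end{equation}
\end{theorem}
The first bound makes $F$ Lipschitz in the Euclidean norm with constant $kC_R=\kappa\lambda$. The second says that $F$ becomes strongly monotone once we add the gradient of $-\tau_*\sum_x\log(y_x+\eta)$.

\subsection{Forward-backward splitting with a barrier}
Algorithm \ref{alg:fbs} takes a model $(\hat P,\hat c)$, a number $\eta>0$ and an iteration count $J$. It uses the constants
\[
\alpha=\frac1{4\lambda\kappa^2},\qquad \theta=\frac1{16\kappa^2},\qquad
\gamma=\frac{\theta}{48\sqrt I},\qquad \tau=4\tau_*+\frac{128J\eta}{\theta},
\]
and the schedules
\[
\epsilon_j=(1-\gamma)^j,\qquad \zeta_j=\sqrt\alpha\,\epsilon_j/\gamma,\qquad
\tau_j=\tau+\zeta_j^2,\qquad \omega_j=8j\eta .
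\]
Note that $\omega_j\le\theta\tau/16$ for $j\le J$. Let $\mathcal B(d)=-\sum_x\log((\rho d)_x+\eta)$. For an iterate $d^j$, write $y^j=\rho d^j$ and $z^j=y^j+\eta$.

\begin{algorithm}[ht]
\caption{\texttt{FN-OMI-FBS}}\label{alg:fbs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} admissible $\hat P$, $\hat c\in\R^{SAT}$, $\eta>0$, $J$.
\STATE Set $w^0=0$ and let $d^0$ minimize $\ip{\hat c}{d}+\tau_0\mathcal B(d)$ over $\mathcal K(\hat P)$.
\FOR{$j=0,\dots,J-1$}
\STATE Obtain an estimate $\tilde F^j\in[-1,1]^I$ of $F(y^j)$.
\STATE Let $u^j$ be the projection of $w^j$ onto the box $\{u:|u-\tilde F^j|\le\omega_j/z^j\}$.
\STATE Let $d^{j+1}$ minimize $\ip{\hat c+\rho^\top u^j}{d}+\frac1{2\alpha}\|\rho d-y^j\|_2^2+\tau_{j+1}\mathcal B(d)$ over $\mathcal K(\hat P)$.
\STATE Set $w^{j+1}=u^j+(y^{j+1}-y^j)/\alpha$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $w^j$ is an interaction cost for which $d^j$ is optimal in the presence of the barrier. Line 5 changes it only as far as the new estimate requires. As in \cite{hz}, we assume that the convex subproblems are solved exactly.

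\subsection{Convergence analysis with approximations}
We allow large estimation errors in coordinates of small mass, as the online setting will require.

\begin{theorem}\label{thm:fbs}
Suppose that Assumption \ref{a:mono} holds. Let $j\le J$, and assume that
\begin{equation}\label{eq:oracle}
|\tilde F^i-F(y^i)|\le\epsilon_i+4\eta/z^i
\end{equation}
for all $i<j$. Then, with $\Xi=4T/\gamma+2I\alpha/\gamma^2$,
\[
\max_{d'\in\mathcal K(\hat P)}\ip{\hat c+\rho^\top F(y^j)}{d^j-d'}\le2I\tau+\Xi\epsilon_j .
\]
\end{theorem}

\begin{proof}
Set $y^{-1}=y^0$ and define
\begin{gather*}
\Delta^i=y^i-y^{i-1},\qquad D_i=D(y^i,y^{i-1}),\qquad E_i^2=\|\Delta^i\|_2^2/\alpha+\tau_iD_i,\\
g^i=\Delta^i/\alpha-\big(F(y^i)-F(y^{i-1})\big).
\end{gather*}
Expanding the square, and using Theorem \ref{thm:mono} and $\tau\ge4\tau_*$, we get
\begin{equation}\label{eq:g}
\alpha\|g^i\|_2^2\le\Big(\frac1\alpha-\frac\lambda2+\alpha\kappa^2\lambda^2\Big)\|\Delta^i\|_2^2+2\tau_*D_i\le(1-\theta)E_i^2 .
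\end{equation}
Let $r=|\Delta^i_x|/z_x^{i-1}$, and let $q$ be the corresponding summand of $D_i$. Then $r^2\le q(1+r)$, so $r\le\sqrt q+q$. Hence
\begin{equation}\label{eq:ratio}
\|\Delta^i/z^{i-1}\|_2\le\sqrt{D_i}+D_i .
\end{equation}

\emph{Step 1: the effect of the tolerance band.}
For $1\le i\le j$ we have $w^i-F(y^i)=u^{i-1}-F(y^{i-1})+g^i$. Line 5 and \eqref{eq:oracle} give
\begin{equation}\label{eq:w}
|w^i-F(y^i)|\le|g^i|+2\epsilon_i+(\omega_i-4\eta)/z^{i-1}.
\end{equation}
Also $|u^i-w^i|=(|w^i-\tilde F^i|-\omega_i/z^i)_+$. For $1\le i<j$ it follows that
\begin{equation}\label{eq:res}
|u^i-w^i|\le|g^i|+3\epsilon_i+\omega_i\frac{|\Delta^i|}{z^{i-1}z^i}.
\end{equation}
This holds for $i=0$ too, since $|u^0-w^0|\le1$.

\emph{Step 2: the steps shrink geometrically.}
We show by induction that $E_i\le\zeta_i$ for $i\le j$. This implies $D_i\le1$, because $\tau_i\ge\zeta_i^2$. We have $E_0=0$. Suppose the bound holds for some $i<j$.

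Let $p^i=w^i-\tau_i/z^i$. By first-order optimality, $d^i$ minimizes $\ip{\hat c+\rho^\top p^i}{\cdot}$ over $\mathcal K(\hat P)$. Adding this condition for $i$ and $i+1$ gives $\ip{p^{i+1}-p^i}{\Delta^{i+1}}\le0$, and so
\[
E_{i+1}^2\le\ip{|u^i-w^i|}{|\Delta^{i+1}|}-(\tau_i-\tau_{i+1})\sum_x\Delta^{i+1}_x/z^i_x .
\]
We insert \eqref{eq:res} and use $\|\Delta^{i+1}\|_2\le\sqrt\alpha E_{i+1}$. There are four terms.
\begin{itemize}
\item By \eqref{eq:g}, the term with $g^i$ is at most $(1-\theta/2)\zeta_iE_{i+1}$.
\item The term with $\epsilon_i$ is at most $3\epsilon_i\sqrt{I\alpha}E_{i+1}=\frac\theta{16}\zeta_iE_{i+1}$.
\item By \eqref{eq:ratio} and $D_i\le1$, the term with $\omega_i$ is at most
\[
2\omega_i\big(\sqrt{D_iD_{i+1}}+D_{i+1}\big)\le\tfrac\theta8\big(\zeta_iE_{i+1}+E_{i+1}^2\big).
\]
\item Only coordinates with $z_x^{i+1}<z_x^i$ contribute positively to the last term. It is therefore at most
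\[
(\zeta_i^2-\zeta_{i+1}^2)\sqrt{ID_{i+1}}\le2\gamma\zeta_i^2\sqrt I\,E_{i+1}/\zeta_{i+1}\le\tfrac\theta{16}\zeta_iE_{i+1}.
\]
\end{itemize}
Thus $(1-\theta/8)E_{i+1}\le(1-\theta/4)\zeta_i$. This gives $E_{i+1}\le(1-\theta/8)\zeta_i\le\zeta_{i+1}$.

\emph{Step 3: conclusion.}
By \eqref{eq:g} and \eqref{eq:ratio}, we have $|g^j|\le\epsilon_j/\gamma$ and $z^j\le3z^{j-1}$. Then \eqref{eq:w} yields $|w^j-F(y^j)|\le2\epsilon_j/\gamma+\tau_j/z^j$. For $j=0$ this follows from $|F|\le1$. Therefore
\[
-2\epsilon_j/\gamma\le F(y^j)-p^j\le2\epsilon_j/\gamma+2\tau_j/z^j .
\]
Flows have total mass $T$, and $d^j$ is optimal for $p^j$. So for every $d'\in\mathcal K(\hat P)$,
\[
\ip{\hat c+\rho^\top F(y^j)}{d^j-d'}\le\ip{F(y^j)-p^j}{y^j-\rho d'}\le4T\epsilon_j/\gamma+2I\tau_j\le2I\tau+\Xi\epsilon_j.\qedhere
\]
\end{proof}

The definitions of $\tau$ and $\Gap$ give
\begin{equation}\label{eq:tau}
2I\tau\le\Gap+1936I\lambda\kappa^2\eta^2+256IJ\eta/\theta .
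\end{equation}

\begin{corollary}\label{cor:comp}
Suppose that Assumptions \ref{a:init} and \ref{a:mono} hold and the model is known. For every $\epsilon\in(0,1)$, Algorithm \ref{alg:fbs} finds a symmetric $(\epsilon+\Gap)$-NE using $O(\kappa^2\sqrt I\log(\Xi/\epsilon))$ convex programs and evaluations of $F$. It suffices to evaluate $F$ to accuracy $\epsilon/(2\Xi)$ in each coordinate.
\end{corollary}
\begin{proof}
Take $(\hat P,\hat c)=(P,c^0)$ and the least $J$ with $\Xi\epsilon_J\le\epsilon/2$. Choose $\eta$ so that the last two terms of \eqref{eq:tau} sum to at most $\epsilon/2$. Apply Theorem \ref{thm:fbs} and Lemma \ref{lem:exact} to $\pi\in\texttt{Normalize}(d^J)$.
\end{proof}
By Hoeffding's inequality, polynomially many samples from \eqref{eq:F} give this accuracy with high probability.

\section{\texttt{FN-OML}: Online RL beyond the mean-field gap}\label{sec:oml}

\paragraph{Nash regret.}
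The game is now played for $M\ge2$ episodes, with fresh randomness in each. Before each episode the learner chooses a profile. Following \cite{hz}, $\NR(M)$ is the sum of $\NC$ over the $M$ profiles played.

The learner knows $\mu_0$, $c^0$, $\rho$, the constants $C_R,\lambda,N,M$, and which case of Definition \ref{d:reg} is being assumed. It knows neither $P$ nor $f$. In the setting of \cite{hz}, where $c^0=0$, the rewards are thus entirely unknown.

\paragraph{Overview of \texttt{FN-OML}.}
All players use the same policy, and only the trajectories and rewards of player 1 are recorded. The episodes are divided into \emph{epochs}. Each epoch fixes an optimistic model and runs Algorithm \ref{alg:fbs} from the start. Each iteration plays its current policy for a \emph{batch} of episodes, which supplies the estimate $\tilde F^j$.

For a confidence level $\delta\in(0,1)$, put
\begin{gather*}
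\iota=\log(8S^2ATM^2/\delta),\qquad \eta=M^{-1/2},\qquad J=\lceil\gamma^{-1}\log M\rceil,\\
B_1=720S^2AT^2\iota^2,\qquad B_2=24B_1(\iota+C_R^2),\qquad \ell_j=\lceil B_2/(\eta\epsilon_j)\rceil .
\end{gather*}
Since $\ell_J>M$, no iterate beyond $d^J$ is needed. We use the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, which satisfies $\|p-q\|_1\le2H(p,q)$.

\begin{algorithm}[ht]
\caption{\texttt{FN-OML}: Finite-$N$ Occupation-Measure Learning}\label{alg:oml}
\begin{algorithmic}[1]
\STATE Begin an epoch. Let $n_t(s,a)$ be the number of past visits of player 1 to $(t,s,a)$, or $1$ if there were none.
\STATE Form the empirical kernel, with arbitrary rows at unvisited triples. Let $\hat P$ be its row-by-row Hellinger projection onto the admissible kernels.
\STATE Set $b_t(s,a)=24T\sqrt{S\iota/n_t(s,a)}$. Initialize Algorithm \ref{alg:fbs} with $(\hat P,c^0-b,\eta,J)$.
\FOR{$j=0,1,\dots$}
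\STATE All players use one policy $\pi^j\in\texttt{Normalize}(d^j)$ for $\ell_j$ episodes. After each episode, stop if $M$ have been played in total. Return to line 1 if player 1 has visited some $(t,s,a)$ exactly $n_t(s,a)$ times in this epoch.
\STATE Let $\tilde F^j_x$ be the mean interaction cost of player 1 over its visits to $x$ in this batch, or $0$ if there were none. Perform lines 5--7 of Algorithm \ref{alg:fbs}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimation errors}

\begin{proposition}\label{prop:est}
Suppose that Assumptions \ref{a:init} and \ref{a:mono} hold. With probability at least $1-\delta$, every completed batch satisfies \eqref{eq:oracle}, and every batch of index $j$ that lasts $\ell\ge1$ episodes satisfies
\[
\NC(\pi^j)\le2I\tau+\Xi\epsilon_j+B_3/\sqrt\ell,\qquad B_3:=(144T^2\sqrt{S\iota}+4TC_R)\sqrt{B_1}.
\]
\end{proposition}

\begin{proof}
\emph{Part 1: concentration.}
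Let $\hat p$ be the mean of $\nu$ i.i.d.\ Bernoulli($p$) variables. Bernstein's inequality gives $|\hat p-p|\le\sqrt{2p\iota/\nu}+\iota/\nu$ outside an event of probability $2e^{-\iota}$. This implies
\begin{equation}\label{eq:bern}
|\sqrt{\hat p}-\sqrt p|\le3\sqrt{\iota/\nu}.
\end{equation}
We require the following for every $\nu\le M$.
\begin{itemize}
\item The bound \eqref{eq:bern} holds for each transition probability, estimated from the first $\nu$ visits to its triple.
\item It holds for the frequency of each triple and each coordinate $x$ in the first $\nu$ episodes of each batch.
\item In each batch, the mean of the first $\nu$ interaction costs at each $x$ is within $\sqrt{2\iota/\nu}$ of its expectation.
\end{itemize}
For the last two items, condition on the history before the batch and extend the batch to an i.i.d.\ sequence of episodes. The third item is then Hoeffding's inequality. There are at most $4S^2ATM^2$ conditions, so all of them hold with probability at least $1-\delta$. We work on this event.

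Since $P$ is admissible, the projection at most doubles the Hellinger error. Hence every row satisfies
\begin{equation}\label{eq:row}
H^2\big(P_t(\cdot|s,a),\hat P_t(\cdot|s,a)\big)\le36S\iota/n_t(s,a).
\end{equation}

\emph{Part 2: the model is accurate on the policy played.}
Consider a batch of index $j$ and length $\ell$. Let $\bar d$ be the true occupation measure of $\pi^j$, and let $\bar y=\rho\bar d$. The batch visits $(t,s,a)$ at most $n_t(s,a)$ times, so \eqref{eq:bern} gives
\begin{equation}\label{eq:cover}
\ell\,\bar d_t(s,a)\le2n_t(s,a)+18\iota\le20\iota\,n_t(s,a).
\end{equation}
Let $\mathbb Q_t$ be the trajectory law of $\pi^j$ when the first $t$ transitions follow $P$ and the rest follow $\hat P$. Then $H^2(\mathbb Q_t,\mathbb Q_{t+1})$ is the $\bar d_t$-average of the left side of \eqref{eq:row}. By \eqref{eq:cover} it is at most $720S^2A\iota^2/\ell$. The triangle inequality shows that the true and model trajectory laws are within Hellinger distance $\sqrt{B_1/\ell}$. Passing to marginals,
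\begin{equation}\label{eq:marg}
\|d^j_t-\bar d_t\|_1\le2\sqrt{B_1/\ell},\qquad y^j\le2\bar y+2B_1/\ell .
\end{equation}

\emph{Part 3: the estimates satisfy \eqref{eq:oracle}.}
Let $\ell=\ell_j$, and let $\nu\ge0$ be the number of visits to $x$ in the batch. By \eqref{eq:bern} and \eqref{eq:marg},
\[
\ell y^j_x\le4\nu+36\iota+2B_1\le3B_1(\nu+1).
\]
The costs observed at $x$ have mean exactly $F_x(\bar y)$. Therefore
\[
|\tilde F^j_x-F_x(y^j)|\le2\sqrt{\frac{\iota}{\nu+1}}+2C_R\sqrt{\frac{B_1}\ell}\le\sqrt{\frac{B_2}{\ell y_x^j}}\le\sqrt{\frac{\eta\epsilon_j}{y^j_x}} .
\]
If $y_x^j>\eta$, this is at most $\epsilon_j+2\eta/z_x^j$. If $y^j_x\le\eta$, the error is at most $2\le4\eta/z^j_x$.

\emph{Part 4: the incentive to deviate.}
Let $c=c^0+\rho^\top F(y^j)$, so that $\|c\|_\infty\le2$. Take any policy, with occupation measures $d'$ under $\hat P$ and $\bar d'$ under $P$. Let $V$ be its cost-to-go under $(c,P)$, so that $|V|\le2T$. Telescoping and \eqref{eq:row} give
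\[
|\ip c{d'-\bar d'}|=\Big|\sum_{t<T-1}\sum_{s,a}d'_t(s,a)\ip{(\hat P_t-P_t)(\cdot|s,a)}{V_{t+1}}\Big|\le\ip b{d'} .
\]
Applying this also to $\pi^j$, we obtain
\[
\ip c{\bar d-\bar d'}\le\ip{c-b}{d^j-d'}+2\ip b{d^j}.
\]
All earlier batches of the epoch were completed. By Part 3 and Theorem \ref{thm:fbs}, the first term is at most $2I\tau+\Xi\epsilon_j$.

For the second term, Cauchy--Schwarz and \eqref{eq:cover} give $\sum\bar d/\sqrt n\le\sqrt{B_1/\ell}$. With \eqref{eq:marg}, this yields $\ip b{d^j}\le72T^2\sqrt{S\iota B_1/\ell}$. Finally, replacing $F(y^j)$ by $F(\bar y)$ in $c$ changes $\ip c{\bar d-\bar d'}$ by at most $4TC_R\sqrt{B_1/\ell}$. Lemma \ref{lem:exact} now gives the claim.
\end{proof}

\subsection{Regret analysis}

\begin{theorem}\label{thm:regret}
Suppose that Assumptions \ref{a:init} and \ref{a:mono} hold. With probability at least $1-\delta$, \texttt{FN-OML} satisfies
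\[
\NR(M)\le\mathrm{poly}\big(S,A,T,C_R,1/\lambda,\log(M/\delta)\big)\sqrt M+M\cdot\Gap .
\]
Up to factors polynomial in $S,A,T,C_R,1/\lambda$, the regret is therefore
\begin{itemize}
\item $\tilde O(\sqrt M)$ for regular games;
\item $\tilde O(\sqrt M+M/N^2)$ in general.
\end{itemize}
The algorithm changes its policy $O(SAT\kappa^2\sqrt I\log^2M)$ times.
\end{theorem}

\begin{proof}
Each completed epoch doubles some visit count or raises it from $0$ to $1$. The number of batches is thus at most $G=(J+1)SAT(2+\log_2M)$. A batch of index $j$ and length $\ell$ has $\ell\epsilon_j\le B_2\sqrt M+1$, and the lengths sum to $M$. Proposition \ref{prop:est} and Cauchy--Schwarz give
\[
\NR(M)\le2I\tau M+G\,\Xi\,(B_2\sqrt M+1)+B_3\sqrt{GM}.
\]
By \eqref{eq:tau}, the first term is at most $M\cdot\Gap+1936I\lambda\kappa^2+256IJ\sqrt M/\theta$.
\end{proof}

\section{Lower bounds on the gap}\label{sec:lower}
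In this section each state-action pair is its own cell and $c^0=0$. The first theorem allows the learner unlimited computation. It may also observe all actions and rewards, and assign different policies to different players.

\begin{theorem}\label{thm:lower}
Fix $\xi>0$ and a polynomial $p$. Consider games with $S=T=1$, deterministic rewards and $C_R=1$. No learner has either of the following guarantees, with probability at least $2/3$, for every $M$.
\begin{itemize}
\item[(i)] $\NR(M)\le p(AN/\lambda)M^{1-\xi}+p(A/\lambda)MN^{-2-\xi}$ on all such games that satisfy Assumption \ref{a:mono}.
\item[(ii)] $\NR(M)\le p(AN)M^{1-\xi}$ on all such games that are monotone ($\lambda=0$), have Lipschitz derivatives with $C'=1$, and have $N\ge p(A)$.
\end{itemize}
\end{theorem}

Part (i) matches the exponent in Theorem \ref{thm:regret}, and part (ii) shows that strong monotonicity cannot be dropped. The next theorem shows that Assumption \ref{a:init} cannot be dropped for efficient algorithms, unless PPAD is tractable.

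\begin{theorem}\label{thm:hetero}
Fix $\xi>0$ and a polynomial $p$. Consider explicitly given games with $T=2$ and affine rewards satisfying Assumption \ref{a:mono} with $C_R=1$. Suppose each player starts in a prescribed one of two states, and $N$ is given in unary. It is PPAD-hard to compute a profile with $\NC\le p(SA/\lambda)N^{-1-\xi}$.
\end{theorem}

\section{Additional technical proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:mono}}\label{sec:pmono}
It suffices to treat one time step, so we omit $t$. Here $a,b$ denote cells. Put $\phi(K)=Nf(K/N)$ on $N\Delta_k$. This map satisfies both inequalities of Assumption \ref{a:mono}, with the same constants.

For a count vector $K$ of total $N-2$ and vectors $u,v$ with zero sum, define
\[
h_K(u,v)=\sum_{a,b}u_av_b\,\phi_a(K+e_a+e_b).
\]
As $b$ varies, $\phi_a(K+e_a+e_b)$ stays in an interval of length $2C_R$. Hence
\begin{equation}\label{eq:h}
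\Big|\sum_bv_b\phi_a(K+e_a+e_b)\Big|\le C_R\|v\|_1,\qquad |h_K(u,v)|\le C_R\|u\|_1\|v\|_1 .
\end{equation}
The expectation \eqref{eq:F} is linear in the law of each of the $N-1$ other players. With $K\sim\Mult(N-2,y)$, its derivative is therefore
\[
(DF(y)v)_a=\frac{N-1}N\,\E\sum_bv_b\phi_a(K+e_a+e_b).
\]
Together with \eqref{eq:h}, this proves the Lipschitz bound. It also shows that $\ip v{DF(y)v}=\frac{N-1}NQ(v,v)$, where $Q=\E h_K$. Call cell $a$ \emph{heavy} if $Ny_a\ge m$, and \emph{rare} otherwise.

\medskip\noindent\emph{Part 1: smooth rewards.}
Assume condition (a) of Definition \ref{d:reg}. Expand $f$ at $y^0=(K+2e_1)/N$. The displacements have $\ell_1$ norm at most $4/N$, so the remainder in each $\phi_a(K+e_a+e_b)$ is at most $8C'/N$. The terms that do not depend on $b$ cancel. Thus
\begin{equation}\label{eq:smooth}
h_K(v,v)\ge\ip v{Df(y^0)v}-\frac{8C'}N\|v\|_1^2\ge\frac\lambda2\|v\|_2^2 .
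\end{equation}

\noindent\emph{Part 2: Lipschitz rewards and heavy cells.}
We claim that
\begin{equation}\label{eq:heavy}
Q(v,v)\ge\tfrac34\lambda\|v\|_2^2\qquad\text{if $v$ is supported on heavy cells.}
\end{equation}
The idea is to move a group of players at once. The group is large enough for monotonicity to outweigh each member's effect on itself. It is also small enough to be hidden by the fluctuations of the other players.

Scale $v\ne0$ so that $\|v\|_1=2$. Then $v=p-q$ for probability vectors $p,q$ supported on heavy cells. Let $\ell=\lceil m^{1/4}\rceil+1$. A heavy cell exists, so $N\ge m\ge10^4$ and $\ell\le N/2$. Take independent variables
\[
K_0\sim\Mult(N-\ell,y),\qquad A_1,\dots,A_\ell\sim p,\qquad B_1,\dots,B_\ell\sim q,
\]
and put $U=K_0+\sum_ie_{A_i}$ and $V=K_0+\sum_ie_{B_i}$. Jensen's inequality, strong monotonicity and exchangeability give
\[
\lambda\ell^2\|v\|_2^2\le\E\ip{\phi(U)-\phi(V)}{U-V}
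=\ell\,\E\big[\phi_{A_1}(U)-\phi_{A_1}(V)-\phi_{B_1}(U)+\phi_{B_1}(V)\big].
\]
Let $U'=U-e_{A_1}$ and $V'=V-e_{B_1}$. Replace $\phi_{A_1}(V)$ by $\phi_{A_1}(V'+e_{A_1})$, and $\phi_{B_1}(U)$ by $\phi_{B_1}(U'+e_{B_1})$. Each replacement costs at most $2C_R$, so
\begin{equation}\label{eq:group}
\lambda\ell\|v\|_2^2-4C_R\le\sum_av_a\E\big[\phi_a(U'+e_a)-\phi_a(V'+e_a)\big]=\sum_{i=0}^{\ell-2}\E h_{K^{(i)}}(v,v).
\end{equation}
Here $K^{(i)}$ is $K_0$ plus $i$ independent draws from $p$ and $\ell-2-i$ from $q$. The equality follows by switching the other $\ell-1$ draws from $q$ to $p$ one at a time.

We now compare $K^{(i)}$ with $K\sim\Mult(N-2,y)$. Let $n'=N-\ell+1$. With respect to $\Mult(n',y)$, the law of $K_0+e_{A_1}$ has density
\[
W\longmapsto\frac1{n'}\sum_{a:\,p_a>0}W_a\,\frac{p_a}{y_a}.
\]
Under $\Mult(n',y)$ this is an average of $n'$ i.i.d.\ variables of mean one. Its variance is at most $\frac1{n'}\sum_{a:\,p_a>0}p_a^2/y_a\le2/m$. The two laws are thus within $\sqrt{2/m}$ in $\ell_1$. The same holds for $q$, and adding independent draws cannot increase this distance.

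Replace the $\ell-2$ draws in $K^{(i)}$ by draws from $y$, one at a time. The laws of $K^{(i)}$ and $K$ are then seen to be within $(\ell-2)\sqrt{2/m}\le\sqrt2\,m^{-1/4}$ in $\ell_1$. Since $|h_K(v,v)|\le4C_R$, inequality \eqref{eq:group} yields
\[
Q(v,v)\ge\lambda\|v\|_2^2-\frac{4C_R}{\ell-1}-4\sqrt2\,C_Rm^{-1/4}\ge\lambda\|v\|_2^2-10C_Rm^{-1/4}=\lambda\|v\|_2^2-\frac\lambda k .
\]
As $\|v\|_2^2\ge4/k$, this proves \eqref{eq:heavy}.

\medskip\noindent\emph{Part 3: general directions.}
Let $v_R$ be the restriction of $v$ to the rare cells, and let $\sigma=\|v_R\|_1$. Choose a heavy cell $o$, or any cell if none is heavy. Put
\[
v'=\sum_{a\text{ rare}}v_a(e_a-e_o),\qquad v''=v-v' .
\]
Then $v''$ has zero sum and is supported on heavy cells, and $\|v'\|_1\le2\sigma\le2\|v\|_1$. By \eqref{eq:h} and $\|v\|_\infty\le\|v\|_1/2$,
\[
|Q(v,v)-Q(v'',v'')|\le8C_R\sigma\|v\|_1,\qquad \|v''\|_2^2\ge\|v\|_2^2-2\sigma\|v\|_1 .
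\]
Apply \eqref{eq:heavy} to $v''$, and use $\lambda\le2C_R$ and $C_R\sigma\|v\|_1\le\kappa\lambda\|v_R\|_2\|v\|_2$. We obtain
\begin{equation}\label{eq:general}
Q(v,v)\ge\tfrac34\lambda\|v\|_2^2-11\kappa\lambda\|v_R\|_2\|v\|_2\ge\tfrac\lambda2\|v\|_2^2-121\lambda\kappa^2\|v_R\|_2^2 .
\end{equation}

\noindent\emph{Part 4: integration.}
A rare cell has $y_a+\eta\le m/N+\eta$. Under condition (b), no cell is rare at any point of the convex set $\mathcal Y$. Since $\frac12\le\frac{N-1}N\le1$, inequalities \eqref{eq:smooth} and \eqref{eq:general} give, in every case,
\[
\ip v{DF(y)v}\ge\frac\lambda4\|v\|_2^2-\tau_*\sum_a\frac{v_a^2}{(y_a+\eta)^2}.
\]
Take $v=y-y'$ and integrate along the segment from $y'$ to $y$. The identity
\[
\int_0^1\frac{ds}{(y'_a+sv_a+\eta)^2}=\frac1{(y_a+\eta)(y'_a+\eta)}
\]
then gives \eqref{eq:mono}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use the following theorem of Babichenko \cite{bab}, which extends \cite{hpv} to randomized algorithms. There are absolute constants $L_0\ge1$ and $\epsilon_0\in(0,1)$ with this property. Suppose an algorithm finds, with probability at least $2/3$, a point with $\|\psi(x)-x\|_\infty\le\epsilon_0$ for every self-map $\psi$ of $[-1,1]^n$ that is $L_0$-Lipschitz in $\ell_\infty$. Then it makes $2^{\Omega(n)}$ queries to $\psi$.

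Passing to the map $(x,x')\mapsto(\psi(x'),x)$, we may assume that $\psi_j$ does not depend on $x_j$, provided we reach accuracy $\epsilon_0/2$. Let $\clip$ denote truncation to $[-1,1]$, and extend $\psi$ to $\R^n$ by clipping its argument. Throughout, $n$ is sufficiently large.

\medskip\noindent\emph{Part 1: the game.}
Let $h=n^2$, $N\ge2n^3$, $0<\beta\le n^{-5}$ and $\mu=9L_0^2n^2\beta^2$. The actions are $0$ and the pairs $(j,\sigma)$ with $j\le n$ and $\sigma=\pm1$. For $K=NL$, put $X_j=K_{j,+}+K_{j,-}$ and $Z_j=K_{j,+}-K_{j,-}$. Define
\[
g_j(Z)=h\int_0^{Z_j/h-\psi_j(Z/h)}\clip(u)\,du,\qquad
\phi_0=0,\qquad \phi_{j,\sigma}(K)=X_j-h+\mu\sigma Z_j+\beta g_j(Z),
\]
and let $f(L)=\phi(NL)/(3N)$. The term $g_j$ is common to the two actions $(j,\pm)$. It affects the choice between them only through a player's own contribution to $Z_j$.

Let $\Delta$ denote differences between two arguments. We have $0\le g_j\le|Z_j|+h$ and $|\Delta g_j|\le2L_0\|\Delta Z\|_\infty\le3L_0\|\Delta Z\|_1$. Hence $|f|\le1$, the constant $C_R=1$ is valid, and $\beta\|\Delta g\|_2\le\sqrt\mu\|\Delta Z\|_2$. It follows that
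\[
\ip{\Delta\phi}{\Delta K}=\|\Delta X\|_2^2+\mu\|\Delta Z\|_2^2+\beta\ip{\Delta g}{\Delta X}
\ge\tfrac12\|\Delta X\|_2^2+\tfrac\mu2\|\Delta Z\|_2^2\ge\frac{\mu\|\Delta K\|_2^2}{2(n+1)}.
\]
So Assumption \ref{a:mono} holds with $\lambda=\mu/(6(n+1))$.

\medskip\noindent\emph{Part 2: equilibria give fixed points.}
Take any profile, symmetric or not, with
\begin{equation}\label{eq:thr}
\NC<\beta\epsilon_0/(6N^2).
\end{equation}
Measured in units of $\phi$, the players' regrets then sum to less than $\beta\epsilon_0/2<1$. Let $\bar X=\E X$ and $x=\E Z/h$. We claim that $\|x-\psi(x)\|_\infty\le\epsilon_0/2$.

Let $c^i_{j,\sigma}$ be the expected $\phi$-cost of action $(j,\sigma)$ to player $i$. The bound on $g_j$ gives
\[
|c^i_{j,\sigma}-(\bar X_j-h)|\le2+2\beta\bar X_j .
\]
If $\bar X_j\ge h+4$, both actions $(j,\pm)$ cost every player at least $1$. Comparing with action $0$, the total regret is at least $1$, which is impossible. So $\bar X_j<h+4$ for all $j$, and the expected number of players on action $0$ is at least $1$. If now $\bar X_j\le h-4$, the actions $(j,\pm)$ cost at most $-1$, and the total regret is again at least $1$. Hence $|\bar X_j-h|<4$ for all $j$.

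Let $Z^{-i}$ omit player $i$. The variances of its coordinates sum to at most $n(h+4)$, so $\E\|Z^{-i}/h-x\|_\infty=O(n^{-1/2})$. Also $\mu h/\beta=O(1/n)$. Since $\psi_j$ ignores coordinate $j$,
\begin{align*}
c^i_{j,+}-c^i_{j,-}&=2\mu\E Z^{-i}_j+\beta\,\E\int_{-1}^1\clip\Big(\frac{Z_j^{-i}+s}h-\psi_j(Z^{-i}/h)\Big)ds\\
&=2\beta\big(\clip(x_j-\psi_j(x))+O(n^{-1/2})\big).
\end{align*}
Suppose $x_j-\psi_j(x)>\epsilon_0/2$. Then this difference is at least $\beta\epsilon_0/2$ for every $i$. Moreover $x_j>-1+\epsilon_0/2$, so the expected number of players on $(j,+)$ is
\[
(\bar X_j+hx_j)/2\ge h\epsilon_0/4-2\ge1 .
\]
This contradicts the bound on the total regret. The opposite sign is symmetric, which proves the claim. Consequently $\clip(x)$ is an $\epsilon_0/2$-fixed point of $\psi$.

\medskip\noindent\emph{Part 3: proof of (i).}
Take $\beta=n^{-5}$, so that $A/\lambda$ is polynomial in $n$. Choose $N$, and then $M$, polynomial in $n$ and so large that the assumed regret bound divided by $M$ is below the threshold \eqref{eq:thr}. With probability at least $2/3$, some profile played by the learner satisfies \eqref{eq:thr}.

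Simulating an episode takes one query to $\psi$. Testing the point $\clip(x)$ of its profile takes one more. We would thus find an approximate fixed point with polynomially many queries, a contradiction.

\medskip\noindent\emph{Part 4: proof of (ii).}
Only the values of $g_j$ on $\mathbb Z^n$ affect the $N$-player game. Let $\bar g_j$ be their multilinear interpolation. Put $\varsigma(i+s)=i+3s^2-2s^3$ for $i\in\mathbb Z$ and $s\in[0,1]$, and replace $g_j$ by $\bar g_j(\varsigma(Z_1),\dots,\varsigma(Z_n))$.

The new function is $C^1$, because $\varsigma'$ vanishes at the integers. It lies between $0$ and $|Z_j|+h+1$. Its first partial derivatives are bounded by $3L_0$, and inside each unit cube its second partial derivatives are bounded by $12L_0$. The conclusions of Parts 1 and 2 therefore remain valid, and now $C'\le4L_0\beta N$.

Take a polynomial $N\ge\max\{2n^3,p(A)\}$ and $\beta=n^{-5}/N$. Then $C'\le1$, and the threshold \eqref{eq:thr} is still inverse polynomial in $n$. The simulation in Part 3 gives the same contradiction.\qed

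\subsection{Proof of Theorem \ref{thm:hetero}}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{pure}. An instance has $n$ nodes, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ that satisfy all gates.
\begin{itemize}
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
\item A PURIFY gate has one input and two outputs, at least one of which must be Boolean. If the input is Boolean, both outputs must equal it.
\end{itemize}
For $x\in[-1,1]^n$, read $x_j\ge3/4$ as $1$, $x_j\le-3/4$ as $0$, and anything else as $\bot$. Assign the affine form $-2x_u-2x_v-7/4$ to the output of a NOR gate with inputs $u,v$. Assign $4x_u+1$ and $4x_u-1$ to the outputs of a PURIFY gate with input $u$. Write these forms as $Wx+w$. The absolute row sums of $W$ are $4$, and all gates are satisfied whenever
\begin{equation}\label{eq:clip}
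\|x-\clip(Wx+w)\|_\infty\le1/4 .
\end{equation}
By taking disjoint copies, we may assume that $n$ is large.

\medskip\noindent\emph{Part 1: the game.}
Let $\delta=n^{-4}$, and let $N$ be a multiple of $\delta^{-3}$ exceeding a sufficiently large power of $n$. The actions are the points of $\delta\mathbb Z\cap[-1,1]$. A fraction $\delta^3$ of the players, the \emph{minority}, start in one state. The \emph{majority} start in another.

The first transition ignores the action. A minority player moves to each state $j\le n$ with probability $1/(2n)$, and otherwise to a state $\star$. A majority player moves to each $j\le n$ with probability $\delta/(2n)$, and otherwise to a state $\circ$.

Put $B=W+4n\,\mathrm{Id}$, whose symmetric part is positive semidefinite. Let $q(j,a)=aw_j-(1+4n)a^2/2$, and define a linear map $Q$ by
\begin{align*}
(QL)(j,a)&=\delta L(j,a)+a\sum_{l,a'}B_{jl}\,a'L(l,a')+\frac{q(j,a)}n\sum_{a'}L(\star,a'),\\
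(QL)(\star,a)&=\delta L(\star,a)-\frac1n\sum_{l,a'}q(l,a')L(l,a'),
\end{align*}
with $(QL)(s,a)=\delta L(s,a)$ at all other states. The terms in $q$ are skew-symmetric, so $\ip v{Qv}\ge\delta\|v\|_2^2$.

The cost at time $t$ is $Q(L-L_t^*)$, where $L^*$ is the mean flow when everyone plays uniformly. The entries of $Q$ are $O(n)$, so dividing the costs by a constant multiple of $n$ gives the required normalization. We work with the undivided costs, and show that any profile with $\NC\le\delta^4/N$ yields a solution of \eqref{eq:clip}.

Only deviations at time $1$ will be used. Let $d^i$ be the time-$1$ marginal of player $i$, and let $\bar d$ be their average. The expected cost of $(s,a)$ to player $i$ is
\begin{equation}\label{eq:price}
\frac1N\big(u(s,a)-(Qd^i)(s,a)\big),\qquad u:=NQ(\bar d-L_1^*)+\mathrm{diag}(Q).
\end{equation}

\noindent\emph{Part 2: the majority makes $u(j,\cdot)$ nearly constant.}
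Average the players' gains from deviating to the uniform policy. By \eqref{eq:price},
\[
\delta\|\bar d-L_1^*\|_2^2\le\NC+O(n/N).
\]
We have $L_1^*(j,a)\ge\delta^2/(6n)$, while the minority contributes at most $\delta^3/(2n)$ to $\bar d(j,a)$. As $N$ is large, the majority contributes at least $\delta^2/(12n)$ to every $\bar d(j,a)$.

A majority player has $|(Qd^i)(j,a)|\le5\delta$. Considering the deviation that replaces $a$ by $a'$ at state $j$, we obtain
\[
u(j,a)-u(j,a')\le10\delta+12nN\cdot\NC/\delta^2\le11\delta .
\]

\noindent\emph{Part 3: a minority player solves the circuit.}
Some minority player $i$ has regret at most $\delta/N$. Let $\pi$ be its policy at time $1$, and put $x_j=\sum_aa\,\pi(a|j)$. Then
\[
2n(Qd^i)(j,a)=\delta\pi(a|j)+\varphi_j(a),\qquad \varphi_j(a):=a(Bx+w)_j-(1+4n)a^2/2 .
\]
This player reaches $j$ with probability $1/(2n)$. By \eqref{eq:price}, Part 2 and Jensen's inequality, $\varphi_j(a)-\varphi_j(x_j)\le O(n^2\delta)$ for every action $a$. The actions form a grid of mesh $\delta$ containing $\pm1$, so strong concavity gives
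\[
\Big|x_j-\clip\Big(\frac{(Wx+w)_j+4nx_j}{1+4n}\Big)\Big|=O(\sqrt{n\delta}).
\]
For fixed $r$, the map $s\mapsto\clip((r+4ns)/(1+4n))$ is a contraction with factor $4n/(1+4n)$ and fixed point $\clip(r)$. Hence $|x_j-\clip((Wx+w)_j)|=O(n\sqrt{n\delta})=O(n^{-1/2})$, and \eqref{eq:clip} holds. We find this solution by testing every minority player.

Finally, $S$, $A$ and $1/\lambda$ are polynomial in $n$ and do not depend on $N$. A polynomially large $N$ therefore makes $p(SA/\lambda)N^{-1-\xi}$ smaller than the normalized threshold.\qed

\end{document}
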